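\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sothree}{\ensuremath{\mathrm{SO}(3)}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\img}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eqn}[1]{Eqn.~(\ref{#1})}
\newcommand{\sectn}[1]{Sec.~\ref{#1}}

\begin{document}
\title{An optimal sampling theorem on the rotation group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal on the rotation group \sothree\ band-limited at $L$ has
$L(4L^2-1)/3$ degrees of freedom, yet the best sampling theorems with
fast exact Wigner transforms take $\sim4L^3$ samples. We prove that
exactly $L(4L^2-1)/3$ points of the standard equiangular grid suffice.
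In exact arithmetic, and after a polynomial-time precomputation, the
Wigner transform still costs $\order(L^4)$. Sample errors are amplified
by $\order(L^3)$, and by only $\order(1/\epsilon)$ if a fraction
$\epsilon$ of extra samples is kept. The minimal sample count is also
attained for every directional band-limit $N$, at a cost that is always
$\order(NL^3)$ and is $\order(L^2\log^2L)$ for bounded $N$. When the
azimuthal and directional band-limits are equal, we further prove that
a minimal sampling set exists, on a finer grid, with polynomial error
amplification and exact transforms costing $\order(LN^2\log^2L)$ after
precomputation.
\end{abstract}

%======================================================================
\section{Introduction}

\IEEEPARstart{F}{or} periodic signals on the line, sampling theory
\cite{shannon:1949} and the fast Fourier transform (FFT)
\cite{cooley:1965} deliver three things together: one sample per degree
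of freedom, a fast exact transform, and control of the effect of sample
errors. On curved domains, such as those met in cosmology, geophysics
and imaging, it is much harder to obtain all three.

On the sphere a signal band-limited at $L$ has $L^2$ degrees of freedom.
Driscoll \& Healy \cite{driscoll:1994} recover it from $\sim4L^2$
samples and McEwen \& Wiaux \cite{mcewen:2011} from $\sim2L^2$. A scheme
with $L^2$ samples was introduced in \cite{khalid:2014} and extended to
spin signals in \cite{elahi:2018}. Khalid \cite{khalid:2026} has
recently given it an exact $\order(L^3)$ transform, with ring positions
chosen numerically to limit the growth of errors.

Signals on the rotation group \sothree\ occur as directional wavelet
coefficients and as orientation densities in crystallography. They have
$L(4L^2-1)/3$ degrees of freedom. Kostelec \& Rockmore
\cite{kostelec:2008} use $8L^3$ samples. McEwen, B\"uttner, Leistedt,
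Peiris \& Wiaux \cite{mcewen:2015} lowered this to $\sim4L^3$, with
$\order(L^4)$ transforms, and Gauss-Legendre sampling reaches the same
asymptotic count \cite{khalid:gl}. With precomputation, fast polynomial
transforms bring the cost down to $\order(L^3\log^2L)$
\cite{kostelec:2008,potts:2009}, but they do not save samples (see
\cite{hielscher:2026} for a recent account). Minimal sampling sets exist
by linear algebra, but applying the inverse of their collocation matrix
directly costs $\order(L^6)$. To our knowledge, $\sim4L^3$ has remained
the smallest count with a fast exact transform.

In this article we remove the remaining factor of three.
Theorem~\ref{thm:grid} does so on the grid of \cite{mcewen:2015}, for
all band-limits and within the same order of cost per transform. It also
bounds the error amplification for every sample count between the
minimum and the full grid. Theorem~\ref{thm:fast} shows that, for equal
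azimuthal and directional band-limits, the minimal count is compatible
with near-linear cost and polynomial amplification. Costs are counted in
exact complex arithmetic, after a precomputation that does not depend on
the signal.

We build on several earlier ideas. The points of Theorem~\ref{thm:grid}
are selected by the algorithms of Avron \& Boutsidis \cite{avron:2013}.
Subsampling a structured grid in order to keep its fast transform was
proposed in \cite{bartel:2022}, in combination with iterative solvers.
Our solver is direct. Its two dyadic passes are modelled on the
bivariate polynomial reduction of van der Hoeven \& Larrieu
\cite{hoeven:2018} (see also \cite{neiger:2020}, and \cite{khalil:2009}
for the polynomial form of multilevel Toeplitz systems). The algorithms
of \cite{hoeven:2018,neiger:2020} need genericity assumptions, which
subsets of a grid need not satisfy; we avoid these with a maximal rank
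argument going back to Flanders \cite{flanders:1962}.
Theorem~\ref{thm:fast} uses Newton interpolation on nested sets (cf.\
\cite{dyn:2014}), Leja points on the circle \cite{calvi:2011}, and the
nested volume sampling that Shah \& Urschel \cite{shah:2026} derived
from a theorem of Lyons \cite{lyons:2003}.

\sectn{sec:harmonic} fixes notation. \sectn{sec:sampling} states the
two theorems, constructs the sampling sets and proves the error bounds.
\sectn{sec:quadrature} gives the reconstruction and quadrature formulae,
and \sectn{sec:algorithms} proves the operation counts. We end with a
comparison and conclusions.

%======================================================================
\section{Harmonic Analysis on the Rotation Group}
\label{sec:harmonic}

We follow the conventions of \cite{mcewen:2015}. Rotations are described
by $zyz$ Euler angles $(\alpha,\beta,\gamma)$, the invariant measure is
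$\mathrm{d}\varrho=\sin\beta\dx\alpha\dx\beta\dx\gamma$, and we put
$\|f\|^2=(8\pi^2)^{-1}\int|f|^2\dx\varrho$. Let $L\geq2$ and
$1\leq M,N\leq L$. The space $\B$ of signals with harmonic, azimuthal
and directional band-limits $L$, $M$ and $N$ consists of the functions
\begin{align}
 f&=\sum_{|m|<M}\sum_{|n|<N}f_{mn}(\beta)\,\e^{\img(m\alpha+n\gamma)},\\
 f_{mn}(\beta)&=\sum_{\ell=\mu}^{L-1}\frac{2\ell+1}{8\pi^2}\,
 f^\ell_{mn}\,d^\ell_{mn}(\beta),
\end{align}
where $\mu=\max(|m|,|n|)$. The forward Wigner transform computes the
coefficients $f^\ell_{mn}$ from samples, and the inverse transform does
the converse. Exchanging $\alpha$ and $\gamma$ exchanges $M$ and $N$, so
we assume $N\leq M$. The dimension of $\B$ is
\begin{equation}
 S_0=\sum_{|m|<M}\sum_{|n|<N}\bigl(L-\max(|m|,|n|)\bigr),
\end{equation}
which equals $L(4L^2-1)/3$ when $L=M=N$. No sampling theorem can use
fewer than $S_0$ points, since a non-zero signal would vanish on all of
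them.

Write $J=L-1$, $s=\sin(\beta/2)$, $c=\cos(\beta/2)$ and $\tau=s/c$.
The function $d^\ell_{mn}$ is a non-zero multiple of
$s^{|m-n|}c^{|m+n|}P^{(|m-n|,|m+n|)}_{\ell-\mu}(\cos\beta)$, where the
last factor is a Jacobi polynomial \cite{varshalovich:1988}. We have
$|m-n|+|m+n|=2\mu$, $c^2=1/(1+\tau^2)$ and
$\cos\beta=(1-\tau^2)/(1+\tau^2)$. Hence $f_{mn}$ is
$c^{2J}\tau^{|m-n|}$ times an arbitrary polynomial in $\tau^2$ of degree
at most $J-\mu$. A basis of $\B$ is thus given by the \emph{monomials}
\begin{equation}\label{eqn:monomials}
 E_{mnk}=\e^{\img(m\alpha+n\gamma)}s^kc^{2J-k},
\end{equation}
with $|m|<M$, $|n|<N$ and
\begin{equation}\label{eqn:range}
 |m-n|\leq k\leq2J-|m+n|,\quad k\equiv m+n\ (\mathrm{mod}\ 2).
\end{equation}
Complex conjugation permutes this basis.

The following operations on polynomials of degree $\order(L)$ cost
$\order(L\log^2L)$: conversion in either direction between an orthogonal
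polynomial basis and the power basis \cite{bostan:2010}; and evaluation
at $\order(L)$ points, its transpose, and interpolation
\cite{bostan:2003}. Applying them for each $(m,n)$, with FFTs in
$\alpha$ and $\gamma$, gives two standard tools, each of cost
$\order(LMN\log^2L)$:
\begin{itemize}
\item[(A)] conversion in either direction between Wigner and monomial
 coefficients, where the change between $\cos\beta$ and $\tau^2$ is made
 by evaluation and interpolation;
\item[(B)] evaluation of a monomial expansion on a product grid with
 $\order(M)$ equispaced $\alpha$, $\order(L)$ values of $\beta$ and
 $\order(N)$ equispaced $\gamma$, and the transpose of this map (at
 $\beta=\pi$ only $k=2J$ contributes).
\end{itemize}

%======================================================================
\section{Sampling Theorem}
\label{sec:sampling}

For a finite family $X$ of points let $|f|_X^2=\sum_{x\in X}|f(x)|^2$,
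and let $\|f\|_X=|f|_X/|X|^{1/2}$ be the root mean square. We say that
$X$ has \emph{amplification} at most $\Lambda$ if
\begin{equation}
 \|f\|\leq\Lambda\|f\|_X\quad\text{for all }f\in\B.
\end{equation}
The samples on $X$ then determine $f$. If they are corrupted by an error
$\varepsilon$, the least squares fit $\hat f\in\B$ satisfies
$\|\hat f-f\|_X\leq\|\varepsilon\|_X$, and hence
$\|\hat f-f\|\leq\Lambda\|\varepsilon\|_X$.

Let $G$ be the equiangular grid of \cite{mcewen:2015}:
\begin{equation}
 \alpha_a=\frac{2\pi a}{2M-1},\ \
 \beta_b=\frac{\pi(2b+1)}{2L-1},\ \
 \gamma_g=\frac{2\pi g}{2N-1},
\end{equation}
with $0\leq a<2M-1$, $0\leq b<L$ and $0\leq g<2N-1$.\footnote{Points of
$G$ are counted as index triples. At $\beta=\pi$ different triples may
give the same rotation, which can only reduce the number of measurements
needed.}

\begin{theorem}\label{thm:grid}
Let $1\leq N\leq M\leq L$.

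(i) For every integer $S$ with $S_0\leq S\leq|G|$, a set $X\subseteq G$
of $S$ points with amplification at most
\begin{equation}\label{eqn:amplification}
 \frac{15\,S}{S-S_0+1}
\end{equation}
can be found deterministically in polynomial time.

(ii) Let $X\subseteq G$ be any set whose samples determine the signals
in $\B$. After a precomputation of $L^{\order(1)}$ operations, the
forward Wigner transform from $X$ is computed exactly in
\begin{equation}\label{eqn:cost}
 \order\bigl(LMN\,[\log^2L+N\log(2M/N)]\bigr)
\end{equation}
operations. For arbitrary data it returns the least squares fit. The
inverse transform costs $\order(LMN\log^2L)$.
\end{theorem}

\begin{theorem}\label{thm:fast}
Let $M=N\leq L$. There exists a set of exactly $S_0$ rotations, with
amplification $\order(L^{20})$, for which the forward and inverse Wigner
transforms are computed exactly in $\order(LN^2\log^2L)$ operations
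after precomputation.
\end{theorem}

All implied constants are absolute.

\subsection{The sampling set of Theorem~\ref{thm:grid}}

By \eqn{eqn:monomials}, $f_{mn}$ is a trigonometric polynomial of degree
at most $J$ with $|f_{mn}(2\pi-\beta)|=|f_{mn}(\beta)|$. Therefore
\begin{equation}\label{eqn:torus}
 \|f\|^2=\sum_{m,n}\frac12\int_0^\pi\!|f_{mn}|^2\sin\beta\dx\beta
 \leq\sum_{m,n}\frac14\int_0^{2\pi}\!|f_{mn}|^2\dx\beta.
\end{equation}
The equispaced rule with nodes $\beta_0,\dots,\beta_{2L-2}$ is exact for
the last integral, and $\beta_{2L-2-b}=2\pi-\beta_b$. With discrete
orthogonality in $\alpha$ and $\gamma$ this gives
\begin{equation}\label{eqn:grid}
 \|f\|^2\leq\frac{\pi L}{2L-1}\|f\|_G^2\leq\pi\|f\|_G^2.
\end{equation}

If $S=|G|$ we take $X=G$. Otherwise we use the following result
\cite[Cor.~3.3, Thm.~3.5 and Table~1.1]{avron:2013}. From a real
$S_0\times\Gamma$ matrix with orthonormal rows, where
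$S_0\leq S<\Gamma$, a deterministic polynomial-time algorithm selects at
most $S$ columns, of rank $S_0$, whose pseudo-inverse has spectral norm
$\kappa$ with
\begin{equation}
 \kappa^2\leq
 \begin{cases}
 1+S_0(\Gamma-S_0),&S=S_0,\\[2pt]
 (1+\sqrt{\Gamma/S})^2\,(1-\sqrt{S_0/S})^{-2},&S>S_0.
 \end{cases}
\end{equation}
Since $\B$ is closed under conjugation, its restriction to $G$ has a
real orthonormal basis. Take this basis as the rows, with $\Gamma=|G|$,
and enlarge the selected set to $S$ points if necessary. Treating real
and imaginary parts separately gives $|f|_G\leq\kappa|f|_X$, that is,
$\|f\|_G\leq\kappa\sqrt{S/\Gamma}\,\|f\|_X$.

For $S=S_0$ we have $\kappa\sqrt{S/\Gamma}\leq S$. For $S>S_0$ the
inequality $1-\sqrt{x}\geq(1-x)/2$ gives
$\kappa\sqrt{S/\Gamma}\leq4S/(S-S_0)$. Both bounds are at most
$8S/(S-S_0+1)$. As $8\sqrt\pi<15$, part (i) follows from \eqn{eqn:grid}.

\subsection{The sampling set of Theorem~\ref{thm:fast}}
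\label{sec:sliced}

Let $M=N$. We slice the group into surfaces on which $\alpha+\gamma$ is
constant. Put $\alpha=u+v$, $\gamma=u-v$, $p=m+n$ and $q=m-n$. Then
$m\alpha+n\gamma=pu+qv$, and the conditions $|m|,|n|<N$ become
$|p|+|q|\leq2N-2$. With $w=\e^{\img u}$ we obtain
\begin{equation}\label{eqn:slices}
 \B=\bigoplus_{p\in\Z}w^p\,W_{|p|},
\end{equation}
where $W_j$ is spanned by the functions $\e^{\img qv}s^kc^{2J-k}$ with
$q\equiv k\equiv j\pmod2$ and
\begin{equation}\label{eqn:polygon}
 |q|\leq2N-2-j,\qquad|q|\leq k\leq2J-j.
\end{equation}
Thus $W_j=0$ for $j\geq2N-1$. With $\zeta=\tau\e^{\img v}$, these
conditions show that
\begin{equation}\label{eqn:inclusions}
 W_{j+2}\subseteq W_j,\qquad\zeta W_{j+1}\subseteq W_j.
\end{equation}

Let $K$ be the least power of two with $K\geq2N$. Let $\Omega$ be the
set of the $KL$ points $(v,\beta)=(\pi a/K,\pi(2b+1)/(2L))$ with
$0\leq a<K$ and $0\leq b<L$. The frequencies $q$ occurring in $W_j$ are
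orthogonal over these values of $v$, and each polynomial in $\tau^2$ has
degree less than $L$. We may therefore regard $W_j$ as a subspace of
$\C^\Omega$.

\begin{lemma}\label{lem:nested}
There are sets $\Omega\supseteq Z_0\supseteq Z_1\supseteq\cdots$ with
$|Z_j|=\dim W_j$ such that $|F|_\Omega\leq\Lambda_j|F|_{Z_j}$ for all
$F\in W_j$. Here $\Lambda_j=\order(L^{5/2})$ for even $j$ and
$\Lambda_j=\order(L^{11})$ for odd $j$.
\end{lemma}

\begin{IEEEproof}
Let $\Omega'$ be a finite set, and let the columns of $\Psi$ be an
orthonormal basis of an $r$-dimensional space $W\subseteq\C^{\Omega'}$.
Volume sampling draws a set $Z$ of $r$ rows with probability
$|\det\Psi_Z|^2$. Let $\Lambda(Z)$ be the least constant with
$|F|_{\Omega'}\leq\Lambda(Z)|F|_Z$ on $W$. By Cramer's rule, the
Lagrange function of $z\in Z$ has modulus
$|\det\Psi_{Z\cup\{x\}\setminus\{z\}}|/|\det\Psi_Z|$ at $x\notin Z$.
Every $r$-set arises from $r(|\Omega'|-r)$ such exchanges. Bounding the
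operator norm by the Frobenius norm gives the known estimate (cf.\
\cite{avron:2013})
\begin{equation}\label{eqn:volume}
 \mathbb{E}\,\Lambda(Z)^2\leq r+r(|\Omega'|-r)\leq|\Omega'|^2.
\end{equation}

If $W'\subseteq W$, volume sampling for $W$ stochastically dominates
volume sampling for $W'$ \cite[Thm.~6.2]{lyons:2003}. By Strassen's
theorem \cite{strassen:1965} the two random sets can then be coupled so
that $Z'\subseteq Z$. As in \cite{shah:2026}, we chain these couplings
along $W_0\supseteq W_2\supseteq\dots\supseteq W_{2N-2}$. Summing
\eqn{eqn:volume} over these $N$ spaces shows that some outcome
$Z_0\supseteq Z_2\supseteq\cdots$ has all its constants at most
$\Lambda=\sqrt N|\Omega|=\order(L^{5/2})$. For $j\geq2N-1$ put
$Z_j=\emptyset$.

It remains to insert the odd sets. Let $j\leq2N-3$ be odd, and let
$\vartheta=\cot^2(\pi/(4L))=\order(L^2)$ be the ratio of the largest to
the smallest value of $|\zeta|$ on $\Omega$. Since
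$\zeta W_j\subseteq W_{j-1}$,
\begin{equation}\label{eqn:norming}
 |F|_\Omega\leq\vartheta\Lambda|F|_{Z_{j-1}}\quad\text{for }F\in W_j.
\end{equation}
Since $\zeta W_{j+1}\subseteq W_j$, any data $y$ on $Z_{j+1}$ have an
interpolant $F_1\in W_j$ with
$|F_1|_\Omega\leq\vartheta\Lambda|y|_{Z_{j+1}}$: interpolate $y/\zeta$
in $W_{j+1}$ and multiply by $\zeta$.

The subspace $W'$ of $W_j$ vanishing on $Z_{j+1}$ therefore has
dimension $\dim W_j-|Z_{j+1}|$. By \eqn{eqn:norming} it restricts
injectively to $\Omega'=Z_{j-1}\setminus Z_{j+1}$. By \eqn{eqn:volume}
there is a set $Z'\subseteq\Omega'$ of size $\dim W'$ with
$|F|_{\Omega'}\leq|\Omega||F|_{Z'}$ on $W'$. Put $Z_j=Z_{j+1}\cup Z'$.
Given $F\in W_j$, let $F_1$ interpolate it on $Z_{j+1}$ as above. Then
$F-F_1\in W'$, so
\[
 |F|_\Omega\leq\bigl[\vartheta\Lambda+
 \vartheta\Lambda|\Omega|(1+\vartheta\Lambda)\bigr]|F|_{Z_j}.
\]
The bracket is $\order(L^{11})$.
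\end{IEEEproof}

Order the $2K$-th roots of unity by bit reversal: if $l=\sum_tl_t2^t$ in
binary, set $w_l=\exp(\img\pi\sum_tl_t2^{-t})$. In particular
$w_{2j+1}=-w_{2j}$. The sampling set is
\begin{equation}\label{eqn:design}
 X=\bigl\{(w_l,z):\ 0\leq l<2K,\ z\in Z_{\lceil l/2\rceil}\bigr\}.
\end{equation}
By \eqn{eqn:slices} it has $\dim W_0+2\sum_{j\geq1}\dim W_j=S_0$ points.
Their angles $\alpha$ and $\gamma$ are multiples of $\pi/K$.

\subsubsection*{Reconstruction}
Define $\phi_j(w)=w^{-j}\prod_{i<j}(w^2-w_{2i}^2)$. The sequence
$\phi_0,w\phi_0,\phi_1,w\phi_1,\dots$ is obtained from
$1,w,w^{-1},w^2,\dots$ by an invertible triangular change of basis that
preserves parity. Hence $\phi_j$ occurs in the expansion of $w^p$ only
if $|p|\geq j$ and $p\equiv j$, and $w\phi_j$ only if $|p|\geq j+1$ and
$p\equiv j+1$ (mod 2). By Eqns.~(\ref{eqn:slices}) and
(\ref{eqn:inclusions}), every $f\in\B$ can thus be written
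\begin{equation}\label{eqn:newton}
 f=\sum_{j<K}\phi_j(w)\,(A_j+wB_j),\quad A_j\in W_j,\ B_j\in W_{j+1}.
\end{equation}

Fix $z\in\Omega$ and let $T_j(w)$ be the sum of the first $j$ terms at
$z$. It is the unique Laurent polynomial with exponents in $(-j,j]$ that
agrees with $f(\cdot,z)$ at $w_0,\dots,w_{2j-1}$. With
$C_j^\pm=A_j\pm w_{2j}B_j$ we have
\begin{equation}\label{eqn:differences}
 C_j^\pm(z)=\frac{f(\pm w_{2j},z)-T_j(\pm w_{2j})}{\phi_j(\pm w_{2j})}.
\end{equation}
Because the sets $Z_j$ are nested, the samples on $X$ give $C_j^+$ on
$Z_j$ and $C_j^-$ on $Z_{j+1}$. Let $I_j$ denote interpolation in $W_j$
from $Z_j$. The signal is recovered by
\begin{equation}\label{eqn:recover}
 B_j=I_{j+1}\frac{C_j^+-C_j^-}{2w_{2j}},\quad
 A_j=I_j\bigl(C_j^+-w_{2j}B_j\bigr).
\end{equation}
Each coefficient involves at most two of the operators $I_j$, so their
norms do not compound across the slices.

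\subsubsection*{Amplification}
Let $h<2K$, and group the indices $l<h$ by the highest bit in which they
differ from $h$. This gives the familiar factorisation (cf.\
\cite{calvi:2011})
\begin{equation}\label{eqn:leja}
 \prod_{l<h}(w-w_l)=\prod_{t:\,h_t=1}\bigl(w^{2^t}+w_h^{2^t}\bigr).
\end{equation}
Its modulus is at most $2K$ on the unit circle and at least one at
$w_h$. Thus $|\phi_j|\leq2K$ on the circle and
$|\phi_j(\pm w_{2j})|\geq1$.

Since $w_{2K-1-l}=w_{2K-1}w_l^*$, the bound $2K$ also holds for
$\prod_{l\geq h}|w-w_l|$ when $h\geq1$. As
$\prod_{l\neq i}|w_i-w_l|=2K$, it follows that
$\prod_{l<h,\,l\neq i}|w_i-w_l|\geq1$ for $i<h$. Distinct nodes are at
least $2/K$ apart. The Lagrange polynomials of $w_0,\dots,w_{h-1}$ are
therefore bounded by $K^2$ at the remaining nodes.

By \eqn{eqn:differences}, $|C_j^\pm(z)|$ is at most $3K^3$ times the
largest modulus of a sample used to compute it. So $|C_j^+|_{Z_j}$ and
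$|C_j^-|_{Z_{j+1}}$ are at most
$3K^3\sqrt{S_0}\|f\|_X=\order(L^{9/2})\|f\|_X$. One of $j$ and $j+1$ is
even, so Lemma~\ref{lem:nested} and \eqn{eqn:recover} bound
$|A_j|_\Omega$ and $|B_j|_\Omega$ by $\order(L^{18})\|f\|_X$.
\eqn{eqn:newton} then gives $|f|=\order(L^{20})\|f\|_X$ on the whole
grid $G'=\{w_l\}\times\Omega$. Finally, \eqn{eqn:torus} with the
$2L$-point rule in $\beta$, and discrete orthogonality in $u$ and $v$,
gives $\|f\|^2\leq(\pi/2)\|f\|_{G'}^2$. This proves the amplification
bound of Theorem~\ref{thm:fast}.

%======================================================================
\section{Exact Quadrature}
\label{sec:quadrature}

Suppose that the samples on $X$ determine the signals in $\B$, and let
$V$ be the matrix whose columns are the monomials evaluated on $X$.
Conjugation permutes the columns of $V$. The normal equations for the
monomial coefficients $F$ of the least squares fit to data $y$ are
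therefore equivalent to the invertible system
\begin{equation}\label{eqn:normal}
 HF=V^{\mathrm T}y,\qquad H=V^{\mathrm T}V.
\end{equation}
The entries of $H$ are
\begin{equation}\label{eqn:hankel}
 \sum_{X}\e^{\img[(m+m')\alpha+(n+n')\gamma]}\,s^{k+k'}c^{4J-k-k'}.
\end{equation}
They depend only on the sum of the row and column indices, however
irregular $X$ may be. In other words, $H$ is a multilevel Hankel matrix.

Integrating the fit gives a rule
$\int f\dx\varrho=\sum_{x\in X}\omega_xf(x)$ that is exact on $\B$. If
$X$ has amplification at most $\Lambda$, the integral of the fit is
bounded by $8\pi^2\Lambda\max|y|$, so
$\sum_x|\omega_x|\leq8\pi^2\Lambda$. (When only the integral is wanted,
the dedicated rule of \cite{mcewen:2015} needs fewer nodes.)

%======================================================================
\section{Fast Algorithms}
\label{sec:algorithms}

\subsection{Solving the normal equations}

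For $A\subseteq\Z^3$ let $R(A)$ be the space of Laurent polynomials in
$x=(x_1,x_2,x_3)$ with exponents in $A$, and let $F|_A$ be the part of
$F$ with exponents in $A$.

\begin{lemma}\label{lem:generators}
Let $R$ and $U$ be finite-dimensional spaces of Laurent polynomials, and
let $r$ be an integer with $r\dim R>\dim\operatorname{span}(RU)$. Then
there are $e_1,\dots,e_r\in U$ and a non-zero $\delta\in R$ such that
$\delta U\subseteq Re_1+\dots+Re_r$.
\end{lemma}

\begin{IEEEproof}
Choose $e\in U^r$ so that the map
$\Phi_e:(\rho_i)\mapsto\sum_i\rho_ie_i$ on $R^r$ has the largest
possible rank, say $k$. Choose $z_1,\dots,z_k\in R^r$ with independent
images. By the dimension assumption $\Phi_e$ has a non-zero kernel
vector $z_0$. After reordering, its first entry $\delta$ is non-zero.

Suppose that $\delta g$ lies outside the image of $\Phi_e$ for some
$g\in U$, and let $e(t)=(e_1+tg,e_2,\dots,e_r)$. Then
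$\Phi_{e(t)}z_0=t\delta g$. The vectors
$\delta g,\Phi_{e(t)}z_1,\dots,\Phi_{e(t)}z_k$ are independent at $t=0$,
hence for all but at most $k$ values of $t$. For some $t\neq0$ the rank
thus exceeds $k$, a contradiction.
\end{IEEEproof}

Starting from any $e$ and repeating this rank-increasing step finds
suitable $e$ and $\delta$ by polynomially many steps of linear algebra.

\begin{lemma}\label{lem:solver}
Let $n_1\leq n_2\leq n_3$ be powers of two with $\nu=n_1n_2n_3\geq2$.
Let $P\subset\Z^3$ be the set of integer solutions of at most eight
linear inequalities, with $|a_i|<n_i$ for all $a\in P$. Let
$H=(h(a+b))_{a,b\in P}$ be invertible. After a precomputation of
$\nu^{\order(1)}$ operations, $H^{-1}y$ can be computed for any $y$ in
$\order(\nu[\log\nu+n_1\log(2n_2/n_1)])$ operations.
\end{lemma}

\begin{IEEEproof}
Put $Q=-P$ and $\theta=\sum_{a\in P+P}h(a)x^{-a}$. For $F\in R(P)$ and
$a\in P$, the coefficient of $x^{-a}$ in $\theta F$ is $(HF)_a$. Hence
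\[
 \T F=\bigl(F|_{P^c},\,(\theta F)|_Q\bigr)
\]
is a bijection from $R(\Z^3)$ onto $R(P^c)\times R(Q)$. We seek
$F=\T^{-1}(0,\sum_ay_ax^{-a})$. A first pass writes $F$ as a combination
of precomputed solutions, by pushing the residual into ever thinner
boundary layers. A second pass sums the combination.

\emph{Scales.} For $-1\leq j\leq j_*=\log_2n_3$ let
$n_{ij}=\max(2^{-j}n_i,1)$, and set
\[
 D_j=\{a\in\Z^3:|a_i|<n_{ij}\text{ for all }i\},
\]
$\nu_j=n_{1j}n_{2j}n_{3j}$ and $\sigma_j=2^{-j}\nu/\nu_j$. Then
$D_j+D_j\subseteq D_{j-1}$, $D_{j_*}=\{0\}$ and
$\nu_j\leq|D_j|\leq8\nu_j$. For $j\geq0$ we have $\sigma_j\geq1$, and
consecutive $\sigma_j$ differ by a bounded factor. Tile $\Z^3$ by boxes
with sides $n_{ij}$, called $j$-cells. Two points of the same $j$-cell
differ by an element of $D_j$.

For $A=P$ or $Q$, let $\partial_jA$ be the set of $a$ such that $a+D_j$
meets both $A$ and $A^c$. We claim that
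\begin{equation}\label{eqn:layer}
 |\partial_jA|=\order(2^{-j}\nu).
\end{equation}
Any such $a$ lies in the box $|a_i|<3n_i$. Moreover, one of the defining
inequalities $\chi\cdot a\leq\chi_0$ holds at some point of $a+D_j$ and
fails at another. Choose $i$ to maximise $|\chi_i|(n_{ij}-1)$. This
maximum is positive, so $n_{ij}=2^{-j}n_i$, and
$|\chi\cdot a-\chi_0|\leq3|\chi_i|(n_{ij}-1)$. Each line in direction
$i$ contains at most $6n_{ij}$ such points. Summing over lines and
inequalities proves the claim.

For $j\geq1$, a $j$-cell that meets $\partial_{j-1}A$ is contained in
$\partial_{j-2}A$. So $\order(\sigma_j)$ $j$-cells cover
$\partial_{j-1}A$, and hence also $\partial_jA$. For $j=0$, a bounded
number of cells cover $A$ and $\partial_0A$.

\emph{First pass.} Let $Y_0=\emptyset$ and $Y_0'=Q$. For $j\geq1$ let
$Y_j=\partial_{j-1}P\setminus P$ and $Y_j'=\partial_{j-1}Q\cap Q$. We
maintain a residual $(\xi_j,\eta_j)\in R(Y_j)\times R(Y_j')$ with
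\begin{equation}\label{eqn:invariant}
 F=F_0+\dots+F_{j-1}+\T^{-1}(\xi_j,\eta_j),
\end{equation}
starting from $\xi_0=0$ and $\eta_0=\sum_ay_ax^{-a}$.

For each $j$-cell $C$ meeting $Y_j$, fix $a\in C\cap Y_j$, and take
$g=\T^{-1}(x^a,0)$ with multiplier $r_g=x^{-a}(\xi_j|_C)$. For each
$j$-cell $C$ meeting $Y_j'$, fix $a\in C\cap Y_j'$, and take
$g=\T^{-1}(0,x^a)$ with multiplier $r_g=x^{-a}(\eta_j|_C)$. This gives
$\order(\sigma_j)$ polynomials $g$, which do not depend on $y$, and
multipliers $r_g\in R(D_j)$. Define $F_j=\sum_gr_gg$, without expanding
the sum.

By construction $\sum_gr_g(g|_{P^c})=\xi_j$ and
$\sum_gr_g((\theta g)|_Q)=\eta_j$. The next residual,
$(\xi_j,\eta_j)-\T F_j$, is therefore
\begin{align}
 \xi_{j+1}&=-\Bigl(\sum_gr_g\,(g|_P)\Bigr)\Big|_{P^c},\\
 \eta_{j+1}&=-\Bigl(\sum_gr_g\,((\theta g)|_{Q^c})\Bigr)\Big|_Q.
\end{align}
It lies in $R(Y_{j+1})\times R(Y'_{j+1})$, as required.

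Only the coefficients of $g$ in $\partial_jP$ and those of $\theta g$ in
$\partial_jQ$ contribute to these expressions. Cut these layers into
$j$-cells and shift each piece into $D_j$. The update is then the
product of a fixed $\order(\sigma_j)\times\order(\sigma_j)$ matrix over
$R(D_j)$ with the vector $(r_g)$, after which the pieces are shifted
back, added and truncated. With the FFTs of the matrix entries stored,
this costs
\begin{equation}\label{eqn:level}
 \order\bigl(\sigma_j\nu_j\log\nu+\sigma_j^2\nu_j\bigr).
\end{equation}
As $D_{j_*}=\{0\}$, the final residual vanishes, and
$F=F_0+\dots+F_{j_*}$.

\emph{Second pass.} Let $U_j$ be the space of $g\in R(P+D_j)$ with
$\theta g\in R(Q^c+D_j)$. Since $\T$ maps it injectively into
$R(\partial_jP)\times R(\partial_jQ)$, \eqn{eqn:layer} gives
$\dim U_j=\order(2^{-j}\nu)$. For $j\geq1$, the polynomials $g$ of level
$j$ belong to $U_{j-1}$. Also $U_j\subseteq U_{j-1}$ and
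$R(D_j)U_{j-1}\subseteq U_{j-2}$. Lemma~\ref{lem:generators} therefore
provides $\order(\sigma_j)$ elements $e_{ji}\in U_{j-1}$ and a non-zero
$\delta_j\in R(D_j)$ with
\begin{equation}\label{eqn:retract}
 \delta_jU_{j-1}\subseteq\sum_iR(D_j)\,e_{ji}.
\end{equation}

Put $\Pi_j=\delta_j\cdots\delta_{j_*}$ and $\Pi_{j_*+1}=1$, so that
$\Pi_j\in R(D_{j-1})$ by induction. Write $kD_j$ for the $k$-fold sum
set. For $j=j_*,\dots,1$ we compute $\rho_{ji}\in R(3D_j)$ such that
\begin{equation}
 \Pi_j(F_j+\dots+F_{j_*})=\sum_i\rho_{ji}\,e_{ji}.
\end{equation}
By the previous step the left-hand side equals
\[
 \sum_g(\Pi_{j+1}r_g)(\delta_jg)+
 \sum_i\rho_{j+1,i}\,(\delta_je_{j+1,i}),
\]
where the second sum is absent for $j=j_*$. The multipliers
$\Pi_{j+1}r_g$ and $\rho_{j+1,i}$ lie in $R(2D_j)$. By
\eqn{eqn:retract}, the polynomials $\delta_jg$ and $\delta_je_{j+1,i}$
are fixed combinations of the $e_{ji}$ over $R(D_j)$. So the $\rho_{ji}$
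are obtained by $\order(\sigma_j)$ polynomial products and one more
matrix-vector product, at the cost given in \eqn{eqn:level}.

Finally, $\Pi_1F=\Pi_1F_0+\sum_i\rho_{1i}e_{1i}$ involves a bounded
number of polynomials, each supported in a bounded multiple of $D_0$. It
can be expanded in $\order(\nu\log\nu)$ operations. As $\Pi_1\neq0$, the
product grid of $2n_i$-th roots of unity can be rescaled, once and for
all, to avoid its zeros. Evaluating on this grid, dividing by $\Pi_1$
and interpolating gives $F\in R(D_0)$ at the same cost.

\emph{Total cost.} We have $\sum_{j\geq0}\sigma_j\nu_j\leq2\nu$ and
\[
 \sum_{j=0}^{j_*}\sigma_j^2\nu_j
 =\nu\sum_{j=0}^{j_*}2^{-j}\min(n_1,2^j)\min(n_2,2^j).
\]
The summand is $2^j$ for $2^j\leq n_1$, then $n_1$ for
$n_1<2^j\leq n_2$, and $2^{-j}n_1n_2$ thereafter. The sum is thus
$\order(n_1\log(2n_2/n_1))$. All stored data are found by linear algebra
in dimension $\nu^{\order(1)}$.
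\end{IEEEproof}

\subsection{The transforms of Theorem~\ref{thm:grid}}

Index the monomials by $(n,m,t)\in\Z^3$, where $k=2t+m+n$. The bounds on
$m$ and $n$, together with \eqn{eqn:range}, are eight linear
inequalities, and they imply $|t|<L$. By \eqn{eqn:hankel},
Lemma~\ref{lem:solver} applies to \eqn{eqn:normal}, with $n_1,n_2,n_3$
equal to $N,M,L$ rounded up to powers of two.

The forward transform extends the samples by zero to $G$ and computes
$V^{\mathrm T}y$ by (B). It then solves \eqn{eqn:normal} by
Lemma~\ref{lem:solver} and converts to Wigner coefficients by (A). The
total cost is that of \eqn{eqn:cost}. The inverse transform applies (A)
and (B) and keeps the values on $X$. This completes the proof of
Theorem~\ref{thm:grid}.

\subsection{The transforms of Theorem~\ref{thm:fast}}

We first compute the quantities $C_j^\pm$. For each $z\in\Omega$, set
the missing values among the $f(w_l,z)$ to zero, and expand the
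interpolant of these $2K$ values in the basis $\phi_j,w\phi_j$. By
\eqn{eqn:differences}, the inserted zeros do not affect $C_j^+$ on $Z_j$
or $C_j^-$ on $Z_{j+1}$.

The expansion is found by bisection. Consider a block $i\leq j<i+h$,
where $h$ is a power of two dividing $i$. Its nodes $\pm w_{2j}$ form a
coset of the $2h$-th roots of unity. Given data on them, we compute the
interpolant both in the basis $\phi_j/\phi_i$, $w\phi_j/\phi_i$ and in
powers of $w$. For $h=1$ this is immediate. Otherwise, solve the first
half of the block to get $T$, and evaluate $T$ on the second half by an
FFT. Subtract these values from the data and divide by the binomial
$\psi=\phi_{i+h/2}/\phi_i$, which does not vanish there. Solve the
second half to get $T'$, and return $T+\psi T'$. The cost is
$\order(K\log^2K)$ for each of the $KL$ points $z$.

Next consider $I_j$. The collocation matrix $V$ of the monomials of
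$W_j$ on $Z_j$ is square and invertible. As in \eqn{eqn:hankel},
$V^{\mathrm T}V$ is an invertible Hankel matrix. Its indices
$(0,(q-j)/2,(k-j)/2)$ are described by seven inequalities, five of which
come from \eqn{eqn:polygon}. Lemma~\ref{lem:solver} applies with $n_1=1$
and $\nu=\order(NL)$, and gives a cost of $\order(NL\log L)$. Evaluation
on $\Omega$ and its transpose cost $\order(NL\log^2L)$, as in (B).
Applying \eqn{eqn:recover} for all $j$ thus costs $\order(LN^2\log^2L)$.

We now have the monomial coefficients of every $A_j$ and $B_j$. For each
of the $\order(NL)$ pairs $(q,k)$, the recursion $T+\psi T'$ converts
\eqn{eqn:newton} to powers of $w$ in $\order(K\log K)$ operations. Then
(A) gives the Wigner coefficients. The inverse transform is (A) followed
by (B), since $X$ lies in a product grid of size $2K\times L\times2K$.
This completes the proof of Theorem~\ref{thm:fast}.

%======================================================================
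\section{Evaluation}

\begin{table}[t]
\centering
\caption{Exact Wigner transforms for $L=M=N$}
\label{tab:comparison}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\hline
 & Samples & Forward cost & Amplification\\
\hline
Full grid \cite{mcewen:2015} & $\sim4L^3$ & $\order(L^4)$
 & $\order(1)$\\
Theorem~\ref{thm:grid} & $\sim(1+\epsilon)4L^3/3$ & $\order(L^4)$
 & $\order(1/\epsilon)$\\
Theorem~\ref{thm:grid} & $L(4L^2-1)/3$ & $\order(L^4)$
 & $\order(L^3)$\\
Theorem~\ref{thm:fast} & $L(4L^2-1)/3$ & $\order(L^3\log^2L)$
 & $\order(L^{20})$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:comparison} compares the proved bounds. For $L=M=N=64$
the number of samples falls from $1\,016\,254$ in \cite{mcewen:2015} to
$349\,504$. If $S\geq(1+\epsilon)S_0$ grid points are kept,
\eqn{eqn:amplification} is at most $15(1+1/\epsilon)$ at every
band-limit. Theorem~\ref{thm:fast} matches the $\order(L^3\log^2L)$ cost
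of \cite{kostelec:2008,potts:2009} with the minimal number of samples.

Directional wavelet transforms have $M=L$ and small $N$. Here
$S_0=(2N-1)[L^2-N(N-1)/3]$, about half the count of \cite{mcewen:2015}.
\eqn{eqn:cost} is always within the $\order(NL^3)$ cost given there, and
it is $\order(L^2\log^2L)$ for bounded $N$.

These results have limitations. The amplification bounds concern errors
in the samples. They say nothing about rounding errors inside the
algorithms, which work in a monomial basis and have not been
implemented. The number of stored constants is of the same order as the
operation count. The set in Theorem~\ref{thm:fast} comes from an
existence argument: it can be found by a finite search, for which we
claim no efficient bound. We have not tried to optimise the exponent
$20$.

%======================================================================
\section{Conclusions}

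Band-limited signals on \sothree\ can be recovered from exactly as many
points of the equiangular grid as they have degrees of freedom, for all
band-limits $L$, $M$ and $N$. For $L=M=N$ this is asymptotically a third
of the samples needed before, and it cannot be improved. After
precomputation and in exact arithmetic, the Wigner transform keeps its
$\order(L^4)$ cost. Sample errors are amplified by $\order(L^3)$, and by
a constant under any fixed oversampling. For $M=N$ there is also a
minimal set with near-linear transforms and polynomial amplification. We
leave open whether such a set exists for all $M\neq N$, and whether
these operation counts can be reached stably in floating point
arithmetic.

\end{document}
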